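\documentclass[12pt]{article}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\err}{\operatorname{Err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ace}{d_{\rm ACE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Optimal Bayesian community recovery in sparse multilayer networks with unknown link probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
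\maketitle

\begin{abstract}
Every layer of a multilayer network has its own link probabilities, and when the layers are many and weak these cannot be learned one layer at a time. We determine when a posterior distribution nevertheless finds the communities. Our block model has $N$ nodes, a bounded number of nearly equal blocks, and at most polynomially many layers. The intra- and inter-block link probabilities have a known bound on their ratio, tend to zero, and sum over the layers to $O(N^{1-\varepsilon})$. Otherwise they are arbitrary. Each list of layers defines a critical number of nodes $N_*$. We prove that the posterior under one fixed Dirichlet process prior recovers the blocks exactly if $N\ge(1+\delta)N_*$. If $N\le(1-\delta)N_*$, then no estimator does, even one that is given the list in random order. We prove the corresponding pair of results for almost exact recovery. The customary independent uniform priors are not optimal: when the link probabilities are also at least $1/N$, we find their sharp threshold, below which the posterior collapses to essentially one block. Finally, we exhibit layers for which an arbitrarily small relative increase in $N$ takes the problem from random guessing to exact recovery.

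\vspace{12pt}\noindent
\textbf{MSC2020:} 05C80, 62C25, 62F15, 62G20, 62H30
\end{abstract}

\section{Introduction}

Network data often record the same nodes at many times or through many kinds of relation. A single layer of such data may say almost nothing about the communities of the nodes, and the purpose of a multilayer analysis is to pool the evidence. The layers usually differ. Some are denser than others, some favour links within communities and some between them, and many may be pure noise. The analyst is rarely told which are which.

The standard setting for this problem is the stochastic block model (SBM) \cite{HLL}. For one layer, the threshold for exact recovery is known \cite{ABH,MNS}, and it is unchanged when the link probabilities are unknown \cite{AS}. Consistency of Bayesian methods for one layer is studied in \cite{PV,KW,JT}. For many layers, Alaluusua and Leskel\"a \cite{AL} proved that the posterior recovers two communities once the R\'enyi divergences of the layers have a large enough sum. The same sum governs the frequentist results of \cite{PC,ADL}, and \cite{CLM} extends it to assortative layers with perturbed memberships.

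The posterior in the theorems of \cite{AL} is computed from the true link probabilities. In practice, and in the simulations of that paper, the link probabilities receive a prior. If each layer has its own, the number of nuisance parameters grows with the data, as in the problem of Neyman and Scott \cite{NS48}. Sufficient conditions for frequentist consistency are known in this case \cite{LCL,LL}. The closest result to ours is that of Lei, Zhang and Zhu \cite{LZZ}. They find the order of the threshold for almost exact recovery when there are two types of layers, each with a diverging number of links, and they ask what can be done when the layers vary arbitrarily.

This paper shows that a Dirichlet process prior on the link probabilities gives a posterior that attains the best possible threshold for each individual list of layers. We assume nearly equal blocks and sparse layers with comparable intra- and inter-block probabilities. The layers need not have a common density, sign or signal strength, and the number of blocks is known only up to an upper bound. We also find the threshold of the conjugate uniform priors, for link probabilities at least $1/N$, and it can be much worse. Under these assumptions the results answer the questions of \cite{AL} on necessity and on a larger, unknown number of blocks.

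\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. We write $\KL$ for the Kullback--Leibler divergence and $\kl(p\|q)=\KL(\Ber_p\|\Ber_q)$. The R\'enyi divergence of order $1/2$ between $\Ber_p$ and $\Ber_q$ is $I(p,q)=-2\log(\sqrt{pq}+\sqrt{(1-p)(1-q)})$. The function
\[
 h(p,q)=(\sqrt p-\sqrt q)^2
\]
is jointly convex and satisfies $h\le I$, with $h\sim I$ as $p,q\to0$. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

\subsection{Multilayer stochastic block model}

Fix integers $2\le K\le\bar K$ and a number $\kappa>1$, and let
\[
 \Theta=\{(p,q)\in(0,\tfrac12]^2:\ \kappa^{-1}\le p/q\le\kappa\}.
\]
A block structure is a map $z:[N]\to[\bar K]$. Layer $t\in[T]$ has a parameter $\theta_t=(p_t,q_t)$. For each layer $t$ and each unordered node pair $e$ we observe $X_{te}\in\{0,1\}$. Under $P_{z,\theta}$ these variables are independent, and $X_{te}$ has mean $p_t$ if the two nodes of $e$ have the same label and mean $q_t$ otherwise. We denote by $\bar P_z$ the law of $X$ when the layers are presented in a uniformly random order.

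\subsection{Bayesian inference}

The prior $\Pi$ draws $K'$ uniformly from $[\bar K]$ and then draws a block structure $w$ uniformly from $[K']^N$. Independently, it draws $G'$ from the Dirichlet process \cite{Fer} whose base measure is the uniform probability measure on $\Theta$, and then draws $\vartheta_1,\dots,\vartheta_T$ independently from $G'$. The prior uses no information beyond $\bar K$ and $\kappa$. The posterior of the block structure is
\[
 \Pi_X(w)\propto\Pi(w)\,Q_w(X),\qquad Q_w(X)=\int P_{w,\vartheta}(X)\,\Pi(d\vartheta).
\]
Following \cite{AL}, we evaluate it at a fixed truth $(z,\theta)$ through
\[
 \err_z(r)=\E_{z,\theta}\,\Pi_X\{w:\ace(w,z)>r\},
\]
where $\ace(w,z)$ is the Hamming distance minimised over permutations of the labels.

\subsection{Large-scale recovery}

We let $N\to\infty$, and $T,\theta,z$ may depend on $N$. The posterior \emph{exactly recovers} $z$ if $\err_z(0)\to0$. It \emph{almost exactly recovers} $z$ if $\err_z(\eta N)\to0$ for every constant $\eta>0$. We call $z$ \emph{balanced} if it takes values in $[K]$ and each of its $K$ blocks has $(1+o(1))N/K$ nodes. Throughout the paper we assume that, for some constant $\varepsilon\in(0,1)$,
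\begin{equation}\label{eq:A}
 \theta_1,\dots,\theta_T\in\Theta,\qquad
 \max_t p_t\to0,\qquad
 \sum_{t=1}^T p_t\le N^{1-\varepsilon},\qquad
 T\le N^{1/\varepsilon}.
\end{equation}
The true parameters are deterministic. They are not assumed to be a sample from any distribution.

\section{Information-theoretic thresholds}

\subsection{Effective information}

With known parameters, recovery is governed by $I_T=\sum_tI(p_t,q_t)$. With unknown parameters, we replace each $\theta_t$ by the estimate used in compound decision theory \cite{Rob}.

A \emph{round} of layer $t$ consists of one $\Ber_{p_t}$ trial and $K-1$ $\Ber_{q_t}$ trials, all independent. One layer of a balanced network on $x$ nodes amounts to about $x^2/(2K)$ rounds. Let $Y_t$ be the outcome of $n$ rounds of layer $t$, let $P_t$ be its law, and define
\begin{equation}\label{eq:J}
 \hat\theta_t=(\hat p_t,\hat q_t)=\frac{\sum_{s=1}^T\theta_sP_s(Y_t)}{\sum_{s=1}^TP_s(Y_t)},
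 \qquad
 J_n=\sum_{t=1}^T\E\,h(\hat\theta_t),
 \qquad
 J(x)=J_{\lfloor x^2/(2K)\rfloor}.
\end{equation}
Thus $\hat\theta_t$ is the conditional mean of the parameter of a uniformly chosen layer, given $n$ of its rounds. For such a layer it is a martingale in $n$. By convexity, $J(x)$ is nondecreasing and $J(x)\le\sum_th(\theta_t)\le I_T$.

\subsection{Main results}

In the theorems, \eqref{eq:A} is in force and $\delta\in(0,1)$ is an arbitrary constant.

\begin{theorem}\label{the:Almost}
If $J((1-\delta)N)\gg N^{-1}$, then the Dirichlet process posterior almost exactly recovers every balanced block structure.
\end{theorem}

\begin{theorem}\label{the:Exact}
If $J((1-\delta)N)\ge(K+\delta)\frac{\log N}{N}$, then the Dirichlet process posterior exactly recovers every balanced block structure.
\end{theorem}

These conditions cannot be improved for any list of layers, even by a method designed for that list.

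\begin{theorem}\label{the:Converse}
Let $z$ be uniform on $[K]^N$ and let $X\sim\bar P_z$. Let $\hat z(X)$ be any estimator, which may depend on $K$ and on $\theta_1,\dots,\theta_T$.
\begin{itemize}
\item[(i)] If $J((1+\delta)N)=O(N^{-1})$, then $\liminf N^{-1}\E\,\ace(\hat z,z)>0$.
\item[(ii)] If $J((1+\delta)N)\le(K-\delta)\frac{\log N}{N}$, then $\mathbb P(\ace(\hat z,z)=0)\to0$.
\end{itemize}
\end{theorem}

The random order only stops the estimator from reading off which parameter belongs to which layer. For an estimator that treats the layers symmetrically, the conclusions hold under $P_{z,\theta}$ itself.

Define the \emph{critical number of nodes} of the list $\theta$ by
\[
 N_*=\inf\{x\in\{3,4,\dots\}:\ xJ(x)\ge K\log x\}.
\]
Since $J$ is nondecreasing and $x^{-1}\log x$ is decreasing for $x\ge3$, the hypothesis of Theorem~\ref{the:Exact} holds (with a smaller $\delta$) when $N\ge(1+\delta)N_*$. That of Theorem~\ref{the:Converse}(ii) holds when $N\le(1-\delta)N_*$. So exact recovery has a sharp threshold at $N_*$, and one posterior attains it simultaneously for all lists satisfying \eqref{eq:A}. The threshold is naturally stated in the number of nodes: Section~\ref{sec:Noise} shows that Theorem~\ref{the:Almost} is false with $J(N)$ in place of $J((1-\delta)N)$.

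The choice of prior matters. The conjugate prior of \cite{NS01}, used in the simulations of \cite{AL} for a parameter shared by all layers, makes the link probabilities independent and uniform. Suppose that it is applied to each layer separately. With $\bar p_t=(p_t+(K-1)q_t)/K$, put
\[
 D_T=\frac{N^2}{2K}\sum_{t=1}^T\Big(\kl(p_t\|\bar p_t)+(K-1)\kl(q_t\|\bar p_t)\Big),
 \qquad
 \Omega_T=\sum_{t=1}^T\log\frac{N}{\sqrt{p_t}}.
\]
Here $D_T\asymp N^2I_T$ is the evidence against a single block, and $\Omega_T$ is what the prior charges for a second parameter in every layer.

\begin{theorem}\label{the:Uniform}
Replace the Dirichlet process prior by independent uniform priors on $[0,1]^2$ for $\vartheta_1,\dots,\vartheta_T$. Assume also that $\min_tp_t\ge N^{-1}$, that $I_T\gg N^{-1}$, and that $z$ is balanced.
\begin{itemize}
\item[(i)] If $D_T\ge(1+\delta)\Omega_T$, then the posterior almost exactly recovers $z$. It exactly recovers $z$ if in addition $I_T\ge(K+\delta)\frac{\log N}{N}$.
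\item[(ii)] If $D_T\le(1-\delta)\Omega_T$, then for every constant $\eta>0$ the expected posterior probability that one block contains at least $(1-\eta)N$ nodes tends to one.
\end{itemize}
\end{theorem}

The constant $K$ in part (i) is sharp by Theorem~\ref{the:Converse}, because $J\le I_T$. Independent uniform priors therefore need the \emph{average} layer to have $I(p_t,q_t)$ of order at least $N^{-2}\log N$, however many layers are observed.

\section{Examples}

\subsection{Few layers}

Lemma~\ref{lem:LLN}(iv) below gives $J(x)=(1+o(1))I_T+O(T/N^2)$ for $x\asymp N$. Hence for $T\ll N\log N$ the exact recovery threshold is $I_T=K\log N/N$, as if the parameters were known. For $T=O(N)$ the condition $I_T\gg N^{-1}$ gives almost exact recovery. With $K=2$ these are the two conditions of \cite{AL}.

Now let $N\ll T\ll N\log N$, $\min_tp_t\ge N^{-1}$ and $I_T=(K+1)\log N/N$. Then $D_T\ll\Omega_T$. The Dirichlet process posterior classifies every node correctly, while the posterior under independent uniform priors puts almost all nodes in one block.

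\subsection{Layers of unknown sign}

Let $K=2$ and $\kappa\ge3$. As in \cite{LZZ}, let half of the layers have parameter $(3\rho/2,\rho/2)$ and half $(\rho/2,3\rho/2)$. Suppose that $N^2\rho\to0$, which is outside the range treated there, and let $x\asymp N$. If $Y_t$ contains no link, then $\hat p_t=\hat q_t$. With probability $(1+o(1))x^2\rho/2$ it contains one link, and then $\hat p_t,\hat q_t$ are asymptotic to $5\rho/4$ and $3\rho/4$ in some order. Outcomes with more links contribute $O(x^4\rho^3)$ per layer. Hence $J(x)\sim\frac14(4-\sqrt{15})Tx^2\rho^2$, and the exact recovery threshold is
\[
 N^3T\rho^2=8(4+\sqrt{15})\log N.
\]
It is observed in \cite{AL} that nodes and layers enter through the product $NT$. In this example they enter through $N^3T$.

\subsection{Informative layers hidden in noise}\label{sec:Noise}

Let $K=2$ and $\kappa\ge3$, and define $\rho$ by $\binom N2\frac{\rho}{4(1-\rho)}=\frac1{10}\log N$. Take $T=\lceil N^{3/2}/4\rceil$ layers. Let $T_1=\lfloor N^{6/5}/4\rfloor$ of them have parameter $(3\rho/2,\rho/2)$, and let the others have parameter $(\rho,\rho)$.

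\begin{proposition}\label{pro:AON}
For these layers, $NJ(N)\ge c\log N$ with a constant $c>0$. Nevertheless, in the setting of Theorem~\ref{the:Converse}, every estimator with values in $[2]^N$ has $\ace(\hat z,z)/N\to1/2$ in probability. If the same layers are observed on $\lceil(1+\delta)N\rceil$ nodes, then the Dirichlet process posterior exactly recovers every balanced block structure.
\end{proposition}

This is an all-or-nothing transition, of the kind known from sparse regression \cite{RXZ}.

\section{Final remarks}

A change of threshold when the number of nuisance parameters passes $N\log N$ was found by Ndaoud \cite{Nda} for Gaussian mixtures, in a minimax sense. The thresholds here hold for each parameter sequence, and a posterior distribution attains them.

We make no claim about computation. For layers of unknown sign, \cite{LZZ} gives evidence that polynomial-time methods need a much stronger signal. Our proofs do not cover unequal block proportions, general connectivity matrices or dense layers. It would also be interesting to find the limiting classification error in the range where only partial recovery is possible.

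\section{Proofs}

We write $L=\log N$ and take $N$ large. The positive constants $c,C$ may change from line to line. They depend only on the constants in the hypotheses and on other constants that have been fixed. A quantity is \emph{negligible} if it is $O(N^{-a})$ for every $a$.

\subsection{Mirkin distance}

Let $z$ be balanced. Let $E_1$ and $E_0$ be its sets of intra- and inter-block pairs, of sizes $n_1\sim N^2/(2K)$ and $n_0\sim(K-1)n_1$. Let $A_t$ and $B_t$ be the numbers of links of layer $t$ in $E_1$ and $E_0$. For another block structure $w$, let $M_{a1}$ and $M_{a0}$ count the pairs in $E_a$ that are intra- and inter-block pairs of $w$. The number of \emph{discordant} pairs is $j=M_{10}+M_{01}$, which is half the Mirkin distance used in \cite{AL}. We also write
\[
 k=\ace(w,z),\qquad O_w=Q_w(X)/Q_z(X),\qquad \pi_w=\Pi(w)/\Pi(z),
\]
so that $\Pi_X(w)\le\min(1,\pi_wO_w)$.

\begin{lemma}\label{lem:Mirkin}
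(i) $ckN\le j\le kN$. (ii) For some $a\in\{0,1\}$, both $M_{0a}$ and $M_{1a}$ are at least $cj$. (iii) If $k=o(N)$, then either $\pi_w\le e^{-cN}$, or $\pi_w=1$ and $j\ge(2-o(1))kN/K$.
\end{lemma}

\begin{proof}
(i) Every discordant pair contains a misclassified node, so $j\le kN$. This does not use balance. For each block $a$ of $z$, choose a label $\sigma(a)$ that $w$ gives to at least $N/(2K\bar K)$ of its nodes. If $\sigma$ is not injective, then $M_{01}\ge cN^2$. Otherwise at least $k$ nodes have $w(i)\ne\sigma(z(i))$, and $w$ separates each of them from the nodes of its block that have label $\sigma(z(i))$.

(ii) The common refinement of $z$ and $w$ has at most $K\bar K$ parts, so $M_{11}\ge cN^2$. If $M_{01}\ge\min(j,n_0)/2$, take $a=1$. Otherwise $M_{10}\ge j/2$ and $M_{00}\ge n_0/2$, and we take $a=0$.

(iii) If $w$ uses a label above $K$, then $\pi_w\le\bar K(K/(K+1))^N$. Otherwise it uses exactly the labels in $[K]$, so $\pi_w=1$. Each misclassified node is then discordant with all correctly classified nodes of its old and its new block.
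\end{proof}

\subsection{Preliminary estimates}

Let $d(\theta,\theta')$ be the Euclidean distance between $(\sqrt p,\sqrt q)$ and $(\sqrt{p'},\sqrt{q'})$. Its square is convex in each argument. For $r>0$ put
\begin{equation}\label{eq:psi}
 \psi(\theta,r)=p(r^{-1}-1)+q(r-1)=h(p/r,qr)-h(p,q).
\end{equation}
The \emph{weight} of layer $t$ is $r_t=(\hat p_t/\hat q_t)^{1/2}\in[\kappa^{-1/2},\kappa^{1/2}]$. It is the same function of $Y_t$ for every $t$. Since $\hat\theta_t$ is a conditional mean,
\begin{equation}\label{eq:compound}
 \sum_t\E\,\phi(\theta_t,Y_t)=\sum_t\E\,\phi(\hat\theta_t,Y_t)
 \quad\text{whenever $\phi$ is linear in its first argument.}
\end{equation}

\begin{lemma}\label{lem:LLN}
Let $n\asymp N^2$ in \eqref{eq:J}.
\begin{itemize}
\item[(i)] Outside an event of negligible probability, $d(\hat\theta_t,\theta_t)\le2L/N$ for all $t$.
\item[(ii)] $\sum_t\E\,p_t(r_t-1)^2\le\kappa J_n$.
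\item[(iii)] The sums $\sum_t\psi(\theta_t,r_t)$ and $\sum_t(q_tr_t-p_t/r_t)\log r_t$ have means $-J_n$ and $0$. Their variances are at most $CJ_nL^2/N^2$ plus a negligible term.
\item[(iv)] $0\le\sum_th(\theta_t)-J_n\le CT/N^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The expected coefficient of $\theta_s$ in $\hat\theta_t$ is at most $\sum_y\sqrt{P_s(y)P_t(y)}\le e^{-nd(\theta_s,\theta_t)^2/2}$. So the parameters at distance more than $L/N$ from $\theta_t$ have a negligible expected total coefficient. Convexity and Markov's inequality give (i). Part (ii) and the means in (iii) follow from \eqref{eq:psi} and \eqref{eq:compound}, because $\hat p_t/r_t=\hat q_tr_t$ and $\hat p_t(r_t-1)^2=r_t^2h(\hat\theta_t)$.

Since $\sqrt{\hat p_t}=r_t\sqrt{\hat q_t}$, we have
\begin{equation}\label{eq:close}
 |\sqrt{p_t}-r_t\sqrt{q_t}|\le Cd(\hat\theta_t,\theta_t).
\end{equation}
By (i), except with negligible probability $r_t$ lies in a deterministic interval on which $|\partial_r\psi(\theta_t,r)|=|q_t-p_t/r^2|\le C\sqrt{p_t}L/N$. Both summands in (iii) therefore have variance at most $C(L/N)^2\E\,p_t(r_t-1)^2$ plus a negligible term. Independence and (ii) complete the proof of (iii).

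By \eqref{eq:psi} and (iii), the difference in (iv) is $\sum_t\E\,h(p_t/r_t,q_tr_t)$. By \eqref{eq:close} this is at most $C\sum_t\E\,d(\hat\theta_t,\theta_t)^2$. The last sum does not decrease if the conditional mean $\hat\theta_t$ is replaced by a draw from the conditional law. For a uniformly chosen layer, this draw and the true parameter have the same joint law with the data. Each is therefore within mean squared $d$-distance $2/n$ of the pair of observed link frequencies, which gives (iv).
\end{proof}

The next lemma compares the fixed list of layers with the prior. Part (i) is an elementary bound of the kind developed much further by Han and Niles-Weed \cite{HNW}. Part (ii) uses the moment matching method of \cite{GV01}.

\begin{lemma}\label{lem:Mass}
Let $n\asymp N^2$ and $R=(N+N^2J_n)N^{-\varepsilon/7}$. Observe in each layer the same numbers, both $O(N^2)$, of intra- and inter-block trials. Let $\bar P$ be the law of the layers in uniformly random order. Let $G$ be the empirical distribution of $\theta_1,\dots,\theta_T$, and let $P_{G'}$ be the law of one layer whose parameter is drawn from $G'$. Then
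\begin{itemize}
\item[(i)] $\KL(\bar P\|P_G^{\otimes T})=o(R)$;
\item[(ii)] $\bar P(X)\le e^R\int P_{G'}^{\otimes T}(X)\,\Pi(dG')$ with $\bar P$-probability tending to one.
\end{itemize}
\end{lemma}

\begin{proof}
Divide $\Theta$ into cells by a grid of mesh $1/N$ in the coordinates $(\sqrt p,\sqrt q)$, and let $\cN$ be the number of cells that contain some $\theta_t$. By Lemma~\ref{lem:LLN}(i), a layer with $h(\theta_t)\ge N^{\varepsilon/6-2}$ contributes at least half of this amount to $J_n$. At most $N^{1-\varepsilon/2}$ layers have $p_t\ge N^{-\varepsilon/2}$. The remaining layers lie in a strip that meets $O(N^{1-\varepsilon/4}N^{\varepsilon/12})$ cells. Thus $\cN\le C(N+N^2J_n)N^{-\varepsilon/6}$, and $L^3\cN=o(R)$.

(i) Let $G_t$ be the empirical distribution of the parameters in positions $t,\dots,T$ of the random order. These form a sample without replacement from $G$, and $G_t$ is determined by the parameters in the earlier positions. The chain rule, convexity, and the bound $\KL\le\chi^2$ give
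\[
 \KL(\bar P\|P_G^{\otimes T})\le\sum_t\E\,\chi^2(P_{G_t}\|P_G)
 \le\sum_t\frac1{T-t+1}\sum_y\frac{\int P_\theta(y)^2\,G(d\theta)}{P_G(y)}
 \le CL\sum_y\max_sP_{\theta_s}(y).
\]
Let $P_p$ be the law of $\nu=O(N^2)$ trials with mean $p$. As $p$ ranges over a side of a cell,
\[
 \sum_y\sup_pP_p(y)\le1+\int\sum_y|\partial_pP_p(y)|\,dp\le1+\int\Big(\frac{\nu}{p(1-p)}\Big)^{1/2}dp\le C.
\]
Hence $\sum_y\max_sP_{\theta_s}(y)\le C\cN$, which proves (i).

(ii) Let $p_0$ be the upper end of a side of a cell. In the expansion of $P_p/P_{p_0}$ in powers of $p-p_0$, the term of degree $a$ has squared $L^2(P_{p_0})$-norm
\[
 \binom\nu a\Big(\frac{(p-p_0)^2}{p_0(1-p_0)}\Big)^a\le\frac{C^a}{a!}.
\]
So on each cell, $\theta\mapsto P_\theta$ is within negligible $\ell^1$-distance of a polynomial of degree at most $L$ in each of $p$ and $q$. By Carath\'eodory's theorem we can match the corresponding moments of $G$ on a cell with $O(L^2)$ atoms in that cell. This gives a distribution $G^*$ with $O(L^2\cN)$ atoms for which $\|P_{G^*}-P_G\|_1$ is negligible.

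In the stick-breaking representation of the prior \cite[Chapter 4]{GV17}, the stick fractions are uniform on $[0,1]$, the atoms are uniform on $\Theta$, and all are independent. With probability at least $e^{-CL^3\cN}$ the leading fractions and atoms are all within $N^{-C'}$ of those of $G^*$. For a large constant $C'$, this implies that $G'$ belongs to
\[
 \mathcal U=\{G':\|P_{G'}-P_G\|_1\le1/(NT^2)\}.
\]
Every layer has marginal law $P_G$ under $\bar P$. For $G'\in\mathcal U$, Markov's inequality and a union bound show that $P_{G'}\ge(1-\frac1{2T})P_G$ at all $T$ observed layers, with probability at least $1-2/N$. By Fubini's theorem, with probability at least $1-4/N$ this holds for at least half of the prior mass of $\mathcal U$. The integral in (ii) is then at least $e^{-o(R)}P_G^{\otimes T}(X)$. Finally, the negative part of $\log(\bar P/P_G^{\otimes T})$ has mean at most one, so (i) and Markov's inequality give $\bar P(X)\le e^{R/2}P_G^{\otimes T}(X)$ with probability tending to one.
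\end{proof}

\subsection{Proof of Theorem~\ref{the:Almost}}\label{sec:Almost}

We follow the classical scheme of combining prior mass with tests \cite[Chapter 6]{GV17}. Put
\[
 n=\lfloor(1-\delta)^2N^2/(2K)\rfloor,\qquad J=J_n,\qquad W=N^2J\gg N.
\]
By Lemma~\ref{lem:Mass}, the event $\cB=\{\bar P_z(X)\le e^RQ_z(X)\}$ has probability tending to one, where $R\le2WN^{-\varepsilon/7}$. A symmetric function of the layers has the same law under $P_{z,\theta}$ and $\bar P_z$, and we use this without comment.

Let $m=\lceil1/\delta\rceil$. Split each $E_a$ into \emph{folds} $F_{a1},\dots,F_{am}$ of nearly equal sizes. For $f,g\in[m]$, fix $n$ pairs in $E_1\setminus F_{1f}$ and $(K-1)n$ pairs in $E_0\setminus F_{0g}$. Let $r_t^{fg}$ be the weight computed from these pairs in layer $t$. By Lemma~\ref{lem:LLN}(iii), with $P_{z,\theta}$-probability tending to one,
\begin{equation}\label{eq:train}
 \sum_t\psi(\theta_t,r_t^{fg})\le-(1-o(1))J\qquad\text{for all }f,g.
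\end{equation}
Call this event $\cB'$.

Let $\ace(w,z)\ge\eta N$. By Lemma~\ref{lem:Mirkin} and the pigeonhole principle, there are $f,g$ and $\ell\ge c\eta N^2$ disjoint couples $(e,e')\in F_{1f}\times F_{0g}$ in which $e$ and $e'$ are of the same type under $w$. With $r_t=r_t^{fg}$, put
\[
 \phi_w=\prod_t\prod_{(e,e')}\Big(\frac{2r_t}{1+r_t}\Big)^{X_{te}}\Big(\frac{2}{1+r_t}\Big)^{X_{te'}}.
\]
The couples are independent of the weights. Under any $P_{w,\vartheta}$, the variables $X_{te}$ and $X_{te'}$ have a common mean $u$, so their factor has conditional mean $1-u^2(r_t-1)^2/(r_t+1)^2\le1$. Therefore
\[
 \E_{z,\theta}[\one_\cB O_w\phi_w]\le e^R\sum_XQ_w(X)\phi_w(X)\le e^R.
\]
Under $P_{z,\theta}$, the reciprocal of the factor has conditional mean
\[
 \big(1+\tfrac12p_t(r_t^{-1}-1)\big)\big(1+\tfrac12q_t(r_t-1)\big)\le e^{\psi(\theta_t,r_t)/2}.
\]
Keeping only the condition for this $(f,g)$ in \eqref{eq:train}, we get $\E_{z,\theta}[\one_{\cB'}/\phi_w]\le e^{-\ell J/4}$. The Cauchy--Schwarz inequality gives $\E_{z,\theta}[\one_{\cB\cap\cB'}O_w^{1/2}]\le e^{R/2-\ell J/8}$. Since $\Pi_X(w)\le(\pi_wO_w)^{1/2}$ and $\sum_w\pi_w^{1/2}\le e^{CN}$,
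\[
 \err_z(\eta N)\le o(1)+e^{CN+R/2-c\eta W}\to0.
\]
This proves the theorem.\qed

\subsection{Upper bound on posterior mass}

The preceding argument loses a factor $e^{R/2}$. This is far too much for exact recovery, where a single misclassified node gains only a power of $N$. We avoid the loss as follows. Seen through the link counts of $z$, a layer generated from a nearby $w$ looks like a layer generated from $z$ with its two parameters pulled slightly together. The prior is almost invariant under this contraction, because it moves only as many coordinates as there are distinct values among the $\vartheta_t$. The next lemma makes the first half of this precise.

\begin{lemma}\label{lem:OneLayer}
Let $\nu$ be large, let $x\in\{0,1\}^\nu$ have $A\le\nu/2$ ones, and let $y\in(0,\infty)^\nu$. Let $\Gamma$ be a uniformly random subset of $[\nu]$ of size $\lambda\nu\le\nu/2$. Then
\begin{equation}\label{eq:Maclaurin}
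 \E_\Gamma\prod_{e\in\Gamma}y_e^{x_e}\le\exp\Big\{\lambda\sum_ex_e(y_e-1)\Big\}.
\end{equation}
For $(u,v)\in\Theta$, let $P_\Gamma$ be the law of independent trials with mean $v$ on $\Gamma$ and mean $u$ elsewhere, and put $u'=u+\lambda(v-u)$. Then
\begin{equation}\label{eq:OneLayer}
 \E_\Gamma\Big[P_\Gamma(x)\prod_{e\in\Gamma}y_e^{x_e}\Big]
 \le (u')^A(1-u')^{\nu-A}\exp\Big\{\frac{\lambda v}{u'}\sum_ex_e(y_e-1)+\mathcal R\Big\},
\end{equation}
where $\mathcal R=\frac{C\lambda}{\nu}\big(A+(|A-\nu u'|+1)\sum_ex_e|y_e-1|\big)$.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Let $\sigma_a$ be the elementary symmetric polynomial of degree $a$.

\emph{Step 1: ratios of probabilities.} Consider $\nu-2$ independent trials with means between $u$ and $v$, and with odds $o_i\asymp u$. Let $g_a$ be the probability of $a$ successes, and put $\varrho_a=g_{a-1}/g_a$, with $\varrho_0=\varrho_{-1}=0$. We claim that
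\begin{equation}\label{eq:ratio}
 0\le\varrho_a-\varrho_{a-1}\le C/(\nu u)\qquad(1\le a\le2\nu/3).
\end{equation}
Let $\alpha_i(a)$ be the probability that trial $i$ succeeds, given $a$ successes. These numbers sum to $a$. By Newton's inequalities for the remaining odds, each is nondecreasing in $a$. Since $g_a\propto\sigma_a(o)$,
\[
 \mu_a:=a/\varrho_a=\sum_io_i\big(1-\alpha_i(a-1)\big).
\]
Thus $\mu_a\ge c\nu u$, and $0\le\mu_{a-1}-\mu_a\le Cu$ for $a\ge2$. Now $\varrho_1=1/\mu_1$, and for $a\ge2$ we have $\varrho_a-\varrho_{a-1}=1/\mu_a+(a-1)(\mu_{a-1}-\mu_a)/(\mu_{a-1}\mu_a)$. This proves \eqref{eq:ratio}.

\emph{Step 2: the case $y\equiv1$.} For $s\in[0,1]$, take $(1-\lambda)\nu$ trials with mean $u_s=u'+s(u-u')$ and $\lambda\nu$ trials with mean $v_s=u'+s(v-u')$. Let $F(s)$ be the probability of $A$ successes. Then $\E_\Gamma P_\Gamma(x)=F(1)/\binom\nu A$, while $F(0)$ is a binomial probability. Let $g$ refer to the trials left after removing one of each kind, and put $\Delta=g_A-2g_{A-1}+g_{A-2}$. As a function of the means of the two removed trials,
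\[
 F=g_A+(u_s+v_s)(g_{A-1}-g_A)+u_sv_s\Delta.
\]
The two partial derivatives differ by $(u_s-v_s)\Delta$. Summing over all trials, we get
\[
 F'(s)=-s\lambda(1-\lambda)\nu(u-v)^2\Delta.
\]
Moreover $F\ge g_A/4$, and by \eqref{eq:ratio},
\[
 -\Delta/g_A=-(1-\varrho_A)^2+\varrho_A(\varrho_A-\varrho_{A-1})\le CA/(\nu u)^2.
\]
Hence $F(1)\le F(0)e^{C\lambda A/\nu}$.

\emph{Step 3: general $y$.} The left side of \eqref{eq:OneLayer} is a constant multiple of $\sigma_{\lambda\nu}$ evaluated at the numbers $y_e^{x_e}\Ber_v(x_e)/\Ber_u(x_e)$. The function $\sigma_a^{1/a}$ is concave on the positive orthant \cite{ML}, and so is its logarithm. Taking the tangent plane at $y\equiv1$, we bound the left side by
\[
 \E_\Gamma[P_\Gamma(x)]\,\exp\Big\{\beta\sum_ex_e(y_e-1)\Big\}.
\]
Here $\beta$ is the probability that a given $e$ with $x_e=1$ lies in $\Gamma$, when $\Gamma$ is weighted by $P_\Gamma(x)$. For $u=v$ we have $\beta=\lambda$, which proves \eqref{eq:Maclaurin}. In general, for $A\ge1$ and with $g$ as in Step 2 at $s=1$,
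\[
 \frac\beta{1-\beta}=\frac{\lambda v}{(1-\lambda)u}\cdot\frac{1+u(\varrho_{A-1}-1)}{1+v(\varrho_{A-1}-1)}.
\]
It follows that $|\beta-\lambda v/u'|\le C\lambda u|\varrho_{A-1}-1|$. A mode $a$ of $g$ satisfies $\varrho_a\le1\le\varrho_{a+1}$, and it lies within one of the mean $\nu u'-u-v$ by Darroch's theorem \cite{Dar}. So \eqref{eq:ratio} gives $|\varrho_{A-1}-1|\le C(|A-\nu u'|+1)/(\nu u)$, and \eqref{eq:OneLayer} follows.
\end{proof}

We can now prove the counterpart of \cite[Lemma 2]{AL} for unknown parameters. We keep the notation of Section~\ref{sec:Almost}.

\begin{lemma}\label{lem:Local}
Assume that $W\ge NL$ and $k_0=o(N)$. Let $\mathcal S=\{w:1\le\ace(w,z)\le k_0\}$. Then
\[
 \E_{z,\theta}\,\Pi_X(\mathcal S)\le o(1)+\sum_{w\in\mathcal S}\pi_w^{1/2}\,e^{-(1-o(1))jJ/2},
\]
where $j=j(w)$ and the $o(1)$ in the exponent is uniform in $w$.
\end{lemma}

\begin{proof}
Put $b=W/L\ge N$ and $\tau=L^{-1/2}$, and note that $R=o(b)$. For independent Bernoulli variables $\xi_i$ and bounded coefficients $c_i$,
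\begin{equation}\label{eq:Bernstein}
 \Big|\sum_ic_i(\xi_i-\E\xi_i)\Big|\le\tau\sum_ic_i^2\xi_i+b/\tau
\end{equation}
with probability at least $1-2e^{-b}$. Indeed, $e^{s-s^2}\le1+s$ for $|s|\le1/2$, so $\E e^{(s-s^2)\xi_i}\le e^{s\E\xi_i}$, and we take $s=\pm\tau c_i$.

\emph{Step 1: typical data.} Write $r_{te}=r_t^{ff}$ for $e\in F_{1f}\cup F_{0f}$, and put
\[
 \Psi_f(\vartheta)=\sum_t\psi(\vartheta_t,r_t^{ff}),\qquad V=\sum_{t,e}X_{te}(r_{te}-1)^2.
\]
Let $\hat\Psi_f$ be $\Psi_f$ evaluated at the link frequencies of the layers in $F_{1f}$ and $F_{0f}$. Let $\cA\subset\cB$ be the event on which, for all $t$ and $f$,
\[
 A_t\le\frac{n_1}2,\quad B_t\le\frac{n_0}2,\quad\sum_t(A_t+B_t)\le N^3,\quad V\le W\log L,\quad\hat\Psi_f\le-(1-o(1))J.
\]
The first three conditions hold with probability tending to one by \eqref{eq:A}, and the fourth by Lemma~\ref{lem:LLN}(ii). When the fourth holds, the right side of \eqref{eq:Bernstein} is $o(W)$ for coefficients of size $O(|r_{te}-1|)$. Apply \eqref{eq:Bernstein} to the pairs of one fold in all layers, conditionally on the weights $r^{ff}_t$. This gives $\hat\Psi_f=\Psi_f(\theta)+o(J)$, and the fifth condition follows from \eqref{eq:train}. Thus $\bar P_z(\cA)\to1$.

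\emph{Step 2: random discordant sets.} Let $X\sim\bar P_z$. Permute $E_1$ and $E_0$ uniformly at random, independently in every layer, and call the result $X'$. Then $X'\sim\bar P_z$ and $Q_z(X')=Q_z(X)$. Hence
\begin{equation}\label{eq:union}
 \E_{z,\theta}\,\Pi_X(\mathcal S)\le\bar P_z(\cA^c)+\sum_{w\in\mathcal S}\E\big[\one_\cA(X)\min(1,\pi_wO_w(X'))\big].
\end{equation}
Fix $w\in\mathcal S$. We have $P_{w,\vartheta}(X')=P_{\Gamma,\vartheta}(X)$. Here $\Gamma=(\Gamma_t)$ is independent of $X$, the sets $\Gamma_t$ are independent, and each consists of $M_{10}$ uniformly chosen pairs of $E_1$ and $M_{01}$ of $E_0$. The law $P_{\Gamma,\vartheta}$ is $P_{z,\vartheta}$ with the two link probabilities of layer $t$ exchanged on $\Gamma_t$.

Put $\lambda_1=M_{10}/n_1$, $\lambda_0=M_{01}/n_0$ and $\lambda=\lambda_1+\lambda_0$. Then $\lambda=o(1)$ and $\lambda W\asymp jJ$. For $\vartheta_t=(u_t,v_t)$ define
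\[
 \vartheta'_t=(u'_t,v'_t)=\big(u_t+\lambda_1(v_t-u_t),\ v_t+\lambda_0(u_t-v_t)\big).
\]
This linear map sends $\Theta$ into itself and has determinant $1-\lambda$. Let $D$ be the number of distinct values among the $\vartheta_t$. Given the pattern of ties, these values are independent and uniform under the prior. A change of variables therefore gives
\begin{equation}\label{eq:Jacobian}
 \int_{D\le2b}P_{z,\vartheta'}(X)\,\Pi(d\vartheta)\le(1-\lambda)^{-2b}Q_z(X)=e^{o(jJ)}Q_z(X).
\end{equation}
Also, $D$ is a sum of independent $\Ber_{1/t}$ variables, $t\in[T]$, so $\Pi(D>2b)\le e^{-b}$.

\emph{Step 3: atypical parameters.} Let $\Delta_t^2=(A_t-n_1u'_t)^2/n_1+(B_t-n_0v'_t)^2/n_0$. Let $\cE$ be the set of $(X,\vartheta)$ with the following properties, where the means in \eqref{eq:Bernstein} are those of $P_{z,\vartheta'}$.
\begin{itemize}
\item[(a)] $D\le2b$.
\item[(b)] Inequality \eqref{eq:Bernstein} holds for the sum over all layers and pairs, with coefficients $1$.
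\item[(c)] For each fold, \eqref{eq:Bernstein} holds for the sum over all layers and the pairs of that fold, with each of the coefficients $r-1$, $r^{-1}-1$, $(r-1)v_t/u'_t$ and $(r^{-1}-1)u_t/v'_t$, where $r=r_{te}$.
\item[(d)] $\sum_t\Delta_t^2\le C\sum_t(u'_t+v'_t)+b$.
\end{itemize}
Under $P_{z,\vartheta'}$, each of (b)--(d) fails with probability $O(e^{-b})$. For (d), let $A$ be binomial with parameters $(\nu,u)$, let $A^-$ be binomial with parameters $(\nu-1,u)$, and put $Z=(A-\nu u)^2/\nu$ and $\phi(a)=(a-\nu u)e^{(a-\nu u)^2/\nu}$. Then
\[
 \E e^Z-1\le\E Ze^Z=u(1-u)\,\E[\phi(A^-+1)-\phi(A^-)]\le Cu
\]
by Hoeffding's inequality \cite{Hoe}, and Markov's inequality applies.

Write $O_w(X')=O'+O''$ by splitting the integral $\int P_{\Gamma,\vartheta}(X)\Pi(d\vartheta)/Q_z(X)$ into the parts with $(X,\vartheta)\in\cE$ and $(X,\vartheta)\notin\cE$. On $\cA$, inequality \eqref{eq:OneLayer} with $y\equiv1$ gives $\E_\Gamma P_{\Gamma,\vartheta}(X)\le e^{C\lambda N}P_{z,\vartheta'}(X)$. Since $\cA\subset\cB$,
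\begin{equation}\label{eq:bad}
 \E[\one_\cA O'']\le e^{R+C\lambda N}\int P_{z,\vartheta'}\big((X,\vartheta)\notin\cE\big)\,\Pi(d\vartheta)\le e^{-b/2}.
\end{equation}

\emph{Step 4: typical parameters.} Let $X\in\cA$ and $(X,\vartheta)\in\cE$, and define
\[
 U=\prod_t\ \prod_{e\in\Gamma_t\cap E_1}r_{te}^{-X_{te}}\prod_{e\in\Gamma_t\cap E_0}r_{te}^{X_{te}}.
\]
Apply Lemma~\ref{lem:OneLayer} to $E_1$ and $E_0$ in every layer. By (b) and (d), $\sum_t\Delta_t^2\le Cb$. By the Cauchy--Schwarz inequality the remainders $\mathcal R$ add up to at most $C\lambda(b+\sqrt{Vb})=o(jJ)$. By (c), replacing $X_{te}$ by its mean under $P_{z,\vartheta'}$ in the main terms costs another $o(jJ)$. Dropping the subscripts of $u,v,r$, we obtain
\begin{align*}
 \log\frac{\E_\Gamma[U]\;\E_\Gamma[P_{\Gamma,\vartheta}(X)/U]}{P_{z,\vartheta'}(X)}
 \le{}&\lambda_1\sum_t\sum_{e\in E_1}\big[u'(r^{-1}-1)+v(r-1)\big]\\
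 &+\lambda_0\sum_t\sum_{e\in E_0}\big[v'(r-1)+u(r^{-1}-1)\big]+o(jJ).
\end{align*}
Write $\psi'=\psi(\vartheta'_t,r)$. Since $u'-v'=(1-\lambda)(u-v)$, the two brackets equal
\[
 \psi'-\frac{\lambda_0}{1-\lambda}(u'-v')(r-1)
 \quad\text{and}\quad
 \psi'-\frac{\lambda_1}{1-\lambda}(u'-v')(1-r^{-1}).
\]
We have $(u'-v')(r-1)=-\psi'+u'(r-1)^2/r$ and $(u'-v')(1-r^{-1})=-\psi'+v'(r-1)^2/r$. So each bracket is at most $\psi'$ times a factor that is at least one and does not depend on $t$. For $e$ in fold $f$, property (c) gives
\[
 \sum_t\psi'=\Psi_f(\vartheta')=\hat\Psi_f+o(J)\le-(1-o(1))J.
\]
As $\lambda_1n_1+\lambda_0n_0=j$, the logarithm above is at most $-(1-o(1))jJ$. Integrating over $\vartheta$ and using \eqref{eq:Jacobian}, we find that on $\cA$,
\begin{equation}\label{eq:good}
 \E_\Gamma\sqrt{O'}\le\big(\E_\Gamma[U]\,\E_\Gamma[O'/U]\big)^{1/2}\le e^{-(1-o(1))jJ/2}.
\end{equation}
Finally, $\min(1,\pi_wO_w(X'))\le(\pi_wO')^{1/2}+O''$ because $\pi_w\le1$, and $|\mathcal S|=e^{o(N)}$. The lemma follows from \eqref{eq:union}, \eqref{eq:bad} and \eqref{eq:good}.
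\end{proof}

\subsection{Proof of Theorem~\ref{the:Exact}}\label{sec:Exact}

By Theorem~\ref{the:Almost} there is a sequence $k_0=o(N)$ with $\err_z(k_0)\to0$. It remains to bound the sum in Lemma~\ref{lem:Local}. The terms with $\pi_w\le e^{-cN}$ contribute $o(1)$, since $|\mathcal S|=e^{o(N)}$. There are at most $\bar K!\,(N\bar K)^k$ block structures at distance $k$ from $z$. By Lemma~\ref{lem:Mirkin}(iii), the other terms contribute at most
\[
 \bar K!\sum_{k\ge1}\Big(N\bar K\,e^{-(1-o(1))NJ/K}\Big)^k.
\]
This tends to zero because $NJ\ge(K+\delta)L$.\qed

\subsection{Proof of Theorem~\ref{the:Converse}}

We change the law of the links of a few nodes so that their labels become invisible. For known parameters this is the change of measure method of \cite{YP}. Here the change must depend on the data, and we choose it with the help of extra observations.

In this proof $\theta_t$ denotes the parameter in position $t$ of the random order. Give each layer an infinite sequence of rounds, and let $\cF_n$ be generated by the first $n$ rounds of all layers. Let $\cK_n$ be the divergence in Lemma~\ref{lem:Mass}(i) for these rounds. Put $n_+=\lfloor(1+\delta)^2N^2/(2K)\rfloor$. In both parts of the theorem $J_{n_+}=O(L/N)$, so $\cK_{n_+}=o(N)$. Fix an integer $\ell\ge1$, and put $\gamma=\delta/(3K)$ and $s=2\ell\lceil N^{1-\gamma}\rceil N$.

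\emph{Step 1: a sample size at which little is being learned.} Both $J_n$ and $\cK_n$ are nondecreasing. Averaging over $(1+\delta/2)^2N^2/(2K)\le n<n_+-s$, we find an $n$ in this range with
\[
 (J_{n+s}-J_n)+(\cK_{n+s+1}-\cK_{n+s})\le C(sJ_{n_+}+\cK_{n_+})/N^2=o(1/N).
\]
Let $r_t$ be the weight computed from the first $n$ rounds of layer $t$. Let $(p^+_t,q^+_t)$ be the conditional mean of $\theta_t$ given the first $n+s$ rounds of that layer, and let $(p^*_t,q^*_t)=\E[\theta_t\mid\cF_{n+s}]$. By \eqref{eq:psi} and the tower property,
\[
 \sum_t\E\,h(p^+_t/r_t,q^+_tr_t)=J_{n+s}-J_n.
\]
The increment $\cK_{n+s+1}-\cK_{n+s}$ is the expected divergence of the conditional law of the next round from a product over the layers. It is at least the sum of the marginal divergences. Since $\kl\ge h$, it is at least $\frac12\sum_t\E\,d((p^*_t,q^*_t),(p^+_t,q^+_t))^2$. Together these bounds give
\begin{equation}\label{eq:stable}
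 \sum_t\E\,h(p^*_t/r_t,q^*_tr_t)=o(1/N).
\end{equation}

\emph{Step 2: hidden nodes.} Let $z$ be balanced, and let $S_0$ be the union of blocks $1$ and $2$. Take $H\subset S\subset S_0$ with $|H|=\ell$ and $|S|=s/(2N)$. We can generate $X\sim\bar P_z$ by reading the pairs that avoid $S$ from the first $n$ rounds, and the pairs that meet $S$ from the next $s/2$ rounds. Call a pair \emph{tilted} if it lies in $S_0$ and meets $H$. Define $\tilde P_{z,H}$ in the same way, except that the tilted pairs are drawn independently, given $\theta$ and $\cF_n$, with mean $p_t/r_t$ within a block and $q_tr_t$ between blocks. We claim that
\begin{equation}\label{eq:hidden}
 \|\tilde P_{z,H}-\tilde P_{z',H}\|_{\rm TV}=o(1)
\end{equation}
uniformly, whenever $z'$ is obtained from $z$ by moving nodes of $H$ between blocks $1$ and $2$.

For each tilted pair $e$ and layer $t$, generate a couple $(\xi_{te},\xi'_{te})$ with means $(p_t/r_t,q_tr_t)$, and use the coordinate that the labels require. Passing from $z$ to $z'$ only exchanges the coordinates of some couples. So it suffices to show that the joint law of $\cF_{n+s/2}$ and the couples is close to its symmetrisation, in which each couple is exchanged independently with probability $1/2$.

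The couples can be simulated from $\cF_{n+s}$. Give each tilted pair its own $\lceil L^2\rceil$ rounds among the last $s/2$. If the two link frequencies in these rounds are $\phi$ and $\phi'$, draw $\xi$ and $\xi'$ with probabilities $\min(1,\phi/r_t)$ and $\min(1,\phi'r_t)$. The resulting means $(a_t,a'_t)$, given $\theta$ and $\cF_n$, differ negligibly from $(p_t/r_t,q_tr_t)$. This changes the joint law negligibly.

Now apply the chain rule for the divergence from the symmetrised law. Reveal $\cF_{n+s/2}$ and all sums $\xi+\xi'$ first, which contributes nothing, and then the order within each couple. By convexity, the term of a couple can only increase if we condition on its sum and on the $\sigma$-field $\cH$ generated by $\cF_{n+s/2}$ and all other couples. Let $\alpha=\E[a_t(1-a'_t)\mid\cH]$ and $\alpha'=\E[a'_t(1-a_t)\mid\cH]$. Using $\KL\le\chi^2$ and $a_t,a'_t\le1/2$, the term is at most
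\[
 \E\frac{(\alpha-\alpha')^2}{\alpha+\alpha'}
 \le4\,\E\,h\big(\E[a_t\mid\cH],\E[a'_t\mid\cH]\big)
 \le4\,\E\,h\big(\E[a_t\mid\cF_{n+s}],\E[a'_t\mid\cF_{n+s}]\big).
\]
The last step holds because $\cH$ is determined by $\cF_{n+s}$ and independent randomness. Each layer has at most $\ell N$ couples, so the total divergence is $o(1)$ by \eqref{eq:stable}. Pinsker's inequality proves \eqref{eq:hidden}.

\emph{Step 3: proof of (i).} Take $\ell=1$. Let $z'$ be obtained from a balanced $z$ by moving one node $i$ to another block. Name the two blocks $1$ and $2$, and let $H=\{i\}$. Conditioning on $\theta$ and $\cF_n$ and using Lemma~\ref{lem:LLN}(ii), we get
\[
 \KL(\tilde P_{z,H}\|\bar P_z)\le CN\sum_t\E\,p_t(r_t-1)^2=O(1),
\]
and likewise for $z'$. For any event $B$, by \eqref{eq:hidden} one of $\tilde P_{z,H}(B)$ and $\tilde P_{z',H}(B^c)$ exceeds $1/3$. The divergence bound then gives $\bar P_z(B)+\bar P_{z'}(B^c)\ge c$. Fix a pair $\{i,i'\}$ and condition on all labels except that of $i$. They are balanced with probability tending to one. It follows that $\hat z$ misjudges whether $i$ and $i'$ share a block with probability at least $c$. The expected number of discordant pairs is thus at least $cN^2$, and $j\le kN$ gives (i).

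\emph{Step 4: proof of (ii).} Condition on $S_0$, let $S$ consist of its first $s/(2N)$ nodes, and condition also on the labels outside $S$. With probability tending to one all compatible $z$ are balanced. The labels in $S$ are independent and uniform on $\{1,2\}$. Split $S$ into $\ell$ groups of size $\lceil N^{1-\gamma}\rceil$, and let $H$ contain one uniformly chosen node from each group. We claim that
\begin{equation}\label{eq:plant}
 \|\E_H\tilde P_{z,H}-\bar P_z\|_{\rm TV}=o(1).
\end{equation}
Tilting the pairs inside $S$ has divergence at most $C\ell|S|J_n=o(1)$, so we may leave them untilted. Condition on $\theta$ and $\cF_n$. For $i\in S$, let $\cL_i$ be the likelihood ratio for tilting the pairs between $i$ and $S_0\setminus S$. These variables are independent with mean one. The density of the mixture over $H$ is the product of their $\ell$ group averages.

Let $\chi(x)=x\log x-x+1$. As $p\to0$, we have $\kl(xp\|p)=(1+o(1))p\chi(x)$ uniformly for bounded $x$. So under the tilt, $\log\cL_i$ has mean
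\[
 (1+o(1))\frac NK\sum_t\big[p_t\chi(1/r_t)+q_t\chi(r_t)\big]
 =(1+o(1))\frac NK\sum_t\big[(q_tr_t-p_t/r_t)\log r_t-\psi(\theta_t,r_t)\big]
\]
and variance at most $CN\sum_tp_t(r_t-1)^2$. By Lemma~\ref{lem:LLN}, with probability tending to one the mean is at most $(1-3\gamma+o(1))L$ and the variance is at most $L^{3/2}$. Chebyshev's inequality under the tilt then gives $\E[\cL_i;\,\cL_i>N^{1-2\gamma}]=o(1)$. After truncation at $N^{1-2\gamma}$, a group average has variance at most $N^{-\gamma}$. Each group average therefore tends to one in mean, which proves \eqref{eq:plant}.

For a fixed $H$, the $2^\ell$ choices of labels on $H$ give distinct partitions, and by \eqref{eq:hidden} they give asymptotically the same law $\tilde P_{z,H}$. With \eqref{eq:plant}, the probability of exact recovery is at most $2^{-\ell}+o(1)$. Since $\ell$ is arbitrary, (ii) follows.\qed

\subsection{Proof of Theorem~\ref{the:Uniform}}

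\emph{Step 1: marginal likelihoods.} Let $\cD_w=\min_\vartheta\KL(P_{z,\theta}\|P_{w,\vartheta})$, that is,
\[
 \cD_w=\sum_t\sum_{a\in\{0,1\}}\min_u\big[M_{1a}\kl(p_t\|u)+M_{0a}\kl(q_t\|u)\big].
\]
The minimiser $\vartheta^w$ consists of the expected link frequencies in the two classes of pairs of $w$. For $u$ between $p_t$ and $q_t$ we have $\kl(p_t\|u)+\kl(q_t\|u)\asymp h(\theta_t)$. Hence $D_T\asymp N^2I_T\gg N$, and $\cD_w\ge cjI_T$ by Lemma~\ref{lem:Mirkin}(ii). Call $w$ \emph{$\eta$-trivial} if it has fewer than $\eta N^2/2$ inter-block pairs. For such $w$ we have $|\cD_w-D_T|\le(C\eta+o(1))D_T$.

Let $\hat P_w=\max_\vartheta P_{w,\vartheta}(X)$. Then $\log(\hat P_w/P_{w,\vartheta^w})$ is a sum of at most $2T$ independent nonnegative variables, each with tail at most $2e^{-x}$ by \cite[Theorem 1]{Hoe}. Also $\log(P_{z,\theta}/P_{w,\vartheta^w})$ is a sum of independent bounded variables, with mean $\cD_w$ and variance $O(D_T)$. By Bernstein's inequality and a union bound, with probability tending to one, uniformly in $w$,
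\[
 \log(\hat P_w/P_{z,\theta})=-\cD_w+O\big(T+\sqrt{ND_T}\big)=-\cD_w+o(D_T+\Omega_T),
\]
where we used $T\le\Omega_T/L$. By Stirling's formula, for $0\le a\le\nu$,
\[
 \frac{\int_0^1u^a(1-u)^{\nu-a}\,du}{\max_uu^a(1-u)^{\nu-a}}\asymp\frac{\sqrt{(a+1)(\nu-a+1)}}{(\nu+1)^{3/2}}.
\]
This ratio never exceeds one. Since $p_t\ge1/N$, with probability tending to one $A_t\sim n_1p_t$ and $B_t\sim n_0q_t$ uniformly in $t$. In layer $t$ the ratio is then $O(\sqrt{p_t}/N)$ for every class with at least $cN^2$ pairs, which includes the intra-block class of every $w$. It is of exactly this order for both classes of $z$, and for the single class of a constant block structure $w_0$. Up to uniform errors $o(D_T+\Omega_T)$, we conclude that
\[
 \log\frac{Q_w(X)}{P_{z,\theta}(X)}\
 \begin{cases}
 =-2\Omega_T&\text{if }w=z,\\
 =-D_T-\Omega_T&\text{if }w=w_0,\\
 \le-(1-C\eta)D_T-\Omega_T&\text{if $w$ is $\eta$-trivial},\\
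 \le-cjI_T-2\Omega_T&\text{if $w$ is not $\eta$-trivial}.
 \end{cases}
\]
The prior ratios and the number of block structures are $e^{O(N)}=e^{o(D_T)}$. If $D_T\le(1-\delta)\Omega_T$, then $w_0$ outweighs all block structures that are not $\eta$-trivial. An $\eta$-trivial one has a block of at least $(1-\eta)N$ nodes, so this proves (ii). If $D_T\ge(1+\delta)\Omega_T$, choose $\eta$ small. Then $z$ outweighs all $\eta$-trivial block structures, and all others at distance at least $\eta'N$, for any constant $\eta'>0$. This proves almost exact recovery in (i).

\emph{Step 2: exact recovery.} Choose $k_0=o(N)$ with $\err_z(k_0)\to0$, and consider $w$ with $1\le k\le k_0$. Note that $T\le D_T/L=o(N^2I_T)$. Let $\Gamma$ be the set of discordant pairs. Let $\mu$ be the posterior of $\vartheta$ given the pairs outside $\Gamma$. It is a product of beta laws, and it is the same under $z$ and $w$.

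There are $e^{o(N)}$ choices of $w$, and $N^2p_t\ge N$. By Chernoff's bound, on an event $\cA$ of probability tending to one, every such $\Gamma$ carries $o(N^2p_t)$ links in every layer, while $A_t\sim n_1p_t$ and $B_t\sim n_0q_t$. On $\cA$, the box $\prod_t[p_t/2,2p_t]\times[q_t/2,2q_t]$ has probability at least $1/2$ under $\mu$, and also under the posterior given $w$ and all pairs. Let $\mu'$ be $\mu$ conditioned on the box. On $\cA$,
\[
 O_w\le2\,\frac{P_{w,\theta}(X)}{P_{z,\theta}(X)}\,\frac{Z_w}{Z_z},
 \qquad
 Z_v=\int\frac{P_{v,\vartheta}(X_\Gamma)}{P_{v,\theta}(X_\Gamma)}\,\mu'(d\vartheta)\quad(v\in\{w,z\}).
\]
Fix $s$ with $|s|\ge1$. For $u\in[p_t/2,2p_t]$ and a trial $\xi$ with mean $a\in\{p_t,q_t\}$, Taylor's formula gives
\[
 \E\Big(\frac{\Ber_u(\xi)}{\Ber_{p_t}(\xi)}\Big)^s
 =1+s\frac{(u-p_t)(a-p_t)}{p_t(1-p_t)}+O\Big(\frac{(u-p_t)^2}{p_t}\Big)
 \le e^{h(\theta_t)+Ch(u,p_t)},
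\]
and the same holds with $p_t$ and $q_t$ exchanged. Beta tails are binomial tails, so Chernoff's bound and $\kl\ge h$ give $\E\int e^{cN^2d(\vartheta_t,\theta_t)^2}d\mu\le C$. Since $j=o(N^2)$, two applications of Jensen's inequality yield
\[
 \E[\one_\cA Z_v^s]\le2e^{jI_T}\,\E\int e^{Cj\sum_td(\vartheta_t,\theta_t)^2}d\mu
 \le2e^{jI_T+CjT/N^2}=2e^{(1+o(1))jI_T}.
\]
Also $\E(P_{w,\theta}/P_{z,\theta})^{1/2}=e^{-jI_T/2}$. For a constant $\alpha\in(0,1/8)$, H\"older's inequality with exponents $1/(1-2\alpha)$, $1/\alpha$, $1/\alpha$ gives
\[
 \E[\one_\cA\Pi_X(w)]\le\E\big[\one_\cA(\pi_wO_w)^{1/2-\alpha}\big]\le C\pi_w^{1/4}e^{-(1/2-4\alpha)jI_T}.
\]
For $\alpha$ small in terms of $\delta$, the sum over $w$ tends to zero as in Section~\ref{sec:Exact}.\qed

\subsection{Proof of Proposition~\ref{pro:AON}}

Put $\mu=L/10$ and $\eta=T_1/T\sim e^{-3\mu}$. Then $T\eta^2e^\mu$ is at most $N/4$ and is asymptotic to $N/4$. Let $\E_0$ denote expectation when all link probabilities equal $\rho$.

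Let $x=aN$ with a constant $1\le a\le6/5$. Let $\Lambda$ be the likelihood ratio of an informative layer to a noise layer, based on $\lfloor x^2/4\rfloor$ rounds. Direct calculation gives $\E_0\Lambda^2\sim e^{a^2\mu}$ and $\E_0\Lambda^3\sim e^{3a^2\mu}$. We have $\hat p_t+\hat q_t=2\rho$ and $\hat p_t-\hat q_t=\rho\eta\Lambda/(1-\eta+\eta\Lambda)$. Therefore
\[
 J(aN)\ge\frac{T\rho}4\,\E_0\frac{\eta^2\Lambda^2}{1+\eta\Lambda}
 \ge\frac{T\rho\eta^2}4\big(\E_0\Lambda^2-\eta\E_0\Lambda^3\big)
 \ge cN^{(a^2-1)/10}\,\frac LN.
\]
With $a=1$ this is the first claim. With $1<a<1+\delta$, it gives the last claim by Theorem~\ref{the:Exact}.

For the remaining claim we use the second moment method, as in \cite{BMVVX}. Code the labels by $\pm1$, and let $\omega(z,w)=N^{-1}\sum_iz(i)w(i)$. Let $\cL_z$ be the density of $\bar P_z$ with respect to the noise law. A layer that is informative in both factors contributes at most $e^{\mu\omega^2}$ to $\E_0\cL_z\cL_w$, and any other layer contributes one. The number of layers informative in both factors is hypergeometric. Its exponential moments are at most those of a binomial variable with parameters $(T_1,\eta)$ \cite[Theorem 4]{Hoe}. Hence
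\[
 \E_0\cL_z\cL_w\le\exp\{T\eta^2(e^{\mu\omega^2}-1)\}\le e^{N\omega^2/4}.
\]
Let $w$ be drawn from the conditional law of $z$ given $X$, and let $\bar\cL=2^{-N}\sum_z\cL_z$. For any $\alpha>0$, the event $\{\bar\cL<\alpha\}$ has probability at most $\alpha$. So
\[
 \E\,\omega(z,w)^2\le\alpha+\alpha^{-1}4^{-N}\sum_{z,w}\omega(z,w)^2e^{N\omega(z,w)^2/4}=\alpha+O(1/(\alpha N)),
\]
and the left side tends to zero. With $\Sigma=\E[zz^\top\mid X]$, every estimator satisfies
\[
 \E\,\omega(\hat z,z)^2=N^{-2}\,\E\,\hat z^\top\Sigma\hat z\le N^{-1}\big(\E\|\Sigma\|_F^2\big)^{1/2}=\big(\E\,\omega(z,w)^2\big)^{1/2}\to0.
\]
Since $\ace(\hat z,z)/N=(1-|\omega(\hat z,z)|)/2$, the proof is complete.\qed

\begin{thebibliography}{99}
\small

\bibitem{HLL} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt, ``Stochastic blockmodels: First steps,'' \emph{Social Networks}, vol.~5, 1983.

\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Transactions on Information Theory}, vol.~62, 2016.

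\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly, ``Consistency thresholds for the planted bisection model,'' in \emph{ACM Symposium on Theory of Computing}, 2015.

\bibitem{AS} E.~Abbe and C.~Sandon, ``Recovering communities in the general stochastic block model without knowing the parameters,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{PV} S.~van der Pas and A.~van der Vaart, ``Bayesian community detection,'' \emph{Bayesian Analysis}, vol.~13, 2018.

\bibitem{KW} B.~J.~K. Kleijn and J.~van Waaij, ``Confidence sets in a sparse stochastic block model with two communities of unknown sizes,'' arXiv:2108.07078.

\bibitem{JT} S.~Jiang and S.~Tokdar, ``Consistent Bayesian community detection,'' arXiv:2101.06531.

\bibitem{AL} K.~Alaluusua and L.~Leskel\"a, ``Consistent Bayesian community recovery in multilayer networks,'' 2022, arXiv:2202.05823.

\bibitem{PC} S.~Paul and Y.~Chen, ``Consistent community detection in multi-relational data through restricted multi-layer stochastic blockmodel,'' \emph{Electronic Journal of Statistics}, vol.~10, 2016.

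\bibitem{ADL} K.~Avrachenkov, M.~Dreveton, and L.~Leskel\"a, ``Community recovery in non-binary and temporal stochastic block models,'' arXiv:2008.04790.

\bibitem{CLM} S.~Chen, S.~Liu, and Z.~Ma, ``Global and individualized community detection in inhomogeneous multilayer networks,'' \emph{Annals of Statistics}, vol.~50, 2022.

\bibitem{NS48} J.~Neyman and E.~L. Scott, ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, vol.~16, 1948.

\bibitem{LCL} J.~Lei, K.~Chen, and B.~Lynch, ``Consistent community detection in multi-layer network data,'' \emph{Biometrika}, vol.~107, 2020.

\bibitem{LL} J.~Lei and K.~Z. Lin, ``Bias-adjusted spectral clustering in multi-layer stochastic block models,'' \emph{Journal of the American Statistical Association}, vol.~118, 2023.

\bibitem{LZZ} J.~Lei, A.~R. Zhang, and Z.~Zhu, ``Computational and statistical thresholds in multi-layer stochastic block models,'' arXiv:2311.07773.

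\bibitem{Fer} T.~S. Ferguson, ``A Bayesian analysis of some nonparametric problems,'' \emph{Annals of Statistics}, vol.~1, 1973.

\bibitem{Rob} H.~Robbins, ``Asymptotically subminimax solutions of compound statistical decision problems,'' in \emph{Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.

\bibitem{NS01} K.~Nowicki and T.~A.~B. Snijders, ``Estimation and prediction for stochastic blockstructures,'' \emph{Journal of the American Statistical Association}, vol.~96, 2001.

\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Conference on Learning Theory}, 2019.

\bibitem{Nda} M.~Ndaoud, ``Sharp optimal recovery in the two component Gaussian mixture model,'' \emph{Annals of Statistics}, vol.~50, 2022.

\bibitem{HNW} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341.

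\bibitem{GV01} S.~Ghosal and A.~van der Vaart, ``Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities,'' \emph{Annals of Statistics}, vol.~29, 2001.

\bibitem{GV17} S.~Ghosal and A.~van der Vaart, \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem{ML} M.~Marcus and L.~Lopes, ``Inequalities for symmetric functions and Hermitian matrices,'' \emph{Canadian Journal of Mathematics}, vol.~9, 1957.

\bibitem{Dar} J.~N. Darroch, ``On the distribution of the number of successes in independent trials,'' \emph{Annals of Mathematical Statistics}, vol.~35, 1964.

\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, 1963.

\bibitem{YP} S.-Y. Yun and A.~Prouti\`ere, ``Optimal cluster recovery in the labeled stochastic block model,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

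\bibitem{BMVVX} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen, and J.~Xu, ``Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization,'' \emph{IEEE Transactions on Information Theory}, vol.~64, 2018.

\end{thebibliography}

\end{document}
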